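\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\title{How much local stationarity does nonparametric regression need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vogt's definition of local stationarity asks for a moment of some order $\rho>0$ of the rescaled approximation error. We determine how $\rho\in(0,1)$ limits the estimation of a time-varying regression function, assuming geometric mixing, exponential error moments and regular densities. We construct a volatility model with bounded random coefficients whose stationary approximations have a smooth positive density on the $d$-dimensional unit cube, but whose $T$ observations all miss a ball of radius of order $T^{-\rho/(d+\rho)}$. This model is least favorable. It yields the minimax rate in every $L_q$ norm for smoothness $s\ge1$, and the usual uniform rate is attainable if and only if $\rho\ge d/(2s+d)$. For $s=2$ we also find the exact order of the nonstationarity bias of the Nadaraya--Watson estimator, which raises the threshold for that estimator to $(d+1)/(d+4)$. In additive models with $s=2$, the threshold is $1/5$ for the regression function and $2/5$ for its normalized components, while smooth backfitting with the usual bandwidth can miss the usual rate whenever $\rho<1/2$.
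\end{abstract}

\section{Introduction}

The theory of local stationarity, which goes back to Dahlhaus \cite{Da}, compares a nonstationary time series near each time point with a stationary one. At the matching time point, the two typically differ by $O_p(1/T)$. This is far below any nonparametric rate. It is therefore natural to impose the design conditions on the stationary approximations and to treat the difference as a remainder.

Vogt \cite{V} carried out this program for the model
\begin{equation}\label{model}
Y_{t,T}=m\Big(\frac tT,X_{t,T}\Big)+\eps_{t,T},\qquad \E[\eps_{t,T}\mid X_{t,T}]=0,\qquad t=1,\dots,T,
\end{equation}
with regressors in $\R^d$. He assumes that $T$ times the approximation error has a bounded moment of some order $\rho>0$. For $\rho\le1$, his uniform rate for the Nadaraya--Watson (NW) estimator with bandwidth $h$ contains a nonstationarity bias $T^{-\rho}h^{-d}$. His limit theorems require $\rho>(d+2)/(d+5)$ in the general model and $\rho>1/2$ in the additive one. Small exponents are natural here. They arise when a recursion contracts only on average (Kesten \cite{Ke}), and the local stationarity theorem for nonlinear autoregressions in \cite{V} provides only some $\rho>0$.

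The framework has since been developed in several directions. Zhang and Wu \cite{ZW} treat estimation and model selection. Kurisu \cite{Ku} considers functional regressors, Tinio et al.\ \cite{TAB} conditional distributions, Park \cite{Pa} local linear estimates, and Hu et al.\ \cite{HHY} varying-coefficient additive models. General approximation theories are due to Dahlhaus et al.\ \cite{DRW} and Truquet \cite{Tr}. We know of no lower bound which shows that the exponent $\rho$ matters at all.

In this paper, we show that it does, and by how much. The basic example is given in Section~\ref{sec:ex}. It is a single time-varying recursion, with geometric mixing and bounded densities, whose observations leave a gap of polynomial size in a region where the stationary density is positive. In Section~\ref{sec:gen}, we prove that the minimax uniform rate for a function of smoothness $s\ge1$ is
\[
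\Big(\frac{\log T}{T}\Big)^{s/(2s+d+1)}+T^{-s\rho/(d+\rho)},
\]
and that the example attains it. We also give the rates in $L_q$ and the exact nonstationarity bias of the NW estimator. Section~\ref{sec:add} deals with additive models. Throughout, $0<\rho<1$, the data are geometrically mixing and the errors have exponential moments. For $s=2$, the conditions for the usual uniform rates are as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Problem & This paper & Condition in \cite{V}\\
\hline
General model, best estimator & iff $\rho\ge d/(d+4)$ & \\
General model, NW estimator & iff $\rho\ge (d+1)/(d+4)$ & $\rho\ge(d+2)/(d+5)$\\
Additive function, best estimator & iff $\rho\ge1/5$ & \\
Additive component, best estimator & iff $\rho\ge2/5$ & \\
Smooth backfitting, $h\asymp T^{-1/6}$ & can fail if $\rho<1/2$ & $\rho>1/2$\\
\hline
\end{tabular}
\end{center}

Two other lines of work are close to ours. Chao and Dobriban \cite{CD} find the minimax rate of density estimation under Wasserstein contamination of order at least one. Like them, we balance a transport budget against the volume of a small set. In our problem the cost is concave, the regression relation is uncontaminated, and the perturbation can be produced by the dynamics. Guerre \cite{Gu} and Ga\"iffas \cite{Ga} study regression with degenerate designs, and the idea of enlarging a window until it holds enough data is taken from that literature.

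\section{Local stationarity}

We write $\|\cdot\|$ for the maximum norm on $\R^d$, $\cX=[0,1]^d$ for the unit cube, $x_0$ for its center and $e_j$ for the coordinate vectors. Superscripts denote coordinates.

\begin{definition}\label{def}
Suppose that for each $u\in[0,1]$ there is a strictly stationary process $\{X_t(u)\}$ with marginal density $f(u,\cdot)$ such that
\[
\|X_{t,T}-X_t(u)\|\le\Big(\Big|\frac tT-u\Big|+\frac1T\Big)U_{t,T}(u)\qquad\text{a.s.}
\]
The array $\{X_{t,T}\}$ is locally stationary with \emph{exponent} $\rho$ if $\E U_{t,T}(u)^\rho\le M$. It has \emph{weak exponent} $\rho$ if $\P(U_{t,T}(u)>z)\le Mz^{-\rho}$ for all $z>0$. The constant $M$ does not depend on $u,t,T$.
\end{definition}

The first notion is Definition 2.1 of \cite{V}. It implies the second, which in turn implies every exponent below $\rho$. Put $X_t^*=X_t(t/T)$ and $\Delta_t=\|X_{t,T}-X_t^*\|$. For weak exponent $\rho<1$ and $w>0$,
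\begin{equation}\label{tail}
\P(\Delta_t>w)\le M(Tw)^{-\rho},\qquad \E\min\{\Delta_t,w\}\le\frac{M}{1-\rho}\,w(Tw)^{-\rho}.
\end{equation}
A cube of side $w$ has probability of order $w^d$, and a slab of width $w$ has probability of order $w$. Equating these with $(Tw)^{-\rho}$ gives the two scales
\[
\delta_T=T^{-\rho/(d+\rho)},\qquad \bar\delta_T=T^{-\rho/(1+\rho)}.
\]

\section{A locally stationary volatility model with a gap}\label{sec:ex}

\subsection{The process}

Let $\phi$ be the $d$-fold product of a smooth even density on $\R$ that is constant on $[-1,1]$, nonincreasing on $[0,\infty)$ and zero outside $[-2,2]$. Set
\[
\lambda=2^{-d},\qquad \gamma=2^{d/\rho},\qquad \psi(v)=\frac{\phi(v)-\phi(2v)}{1-\lambda},\qquad \tau(u)=2-u\quad(u\le1).
\]
Then $\psi$ is a symmetric density supported in $\{1/2\le\|v\|\le2\}$. Take independent variables $J_t\sim\mathrm{Bernoulli}(\lambda)$ and $\xi_t\sim\psi$ for $t\in\mathbb Z$, and define for $t\le T$
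\begin{equation}\label{process}
\begin{aligned}
R_t&=1-J_t+\tfrac12J_tR_{t-1},\\
S_{t,T}&=\tau(t/T)+2\gamma J_t\{S_{t-1,T}-\tau(t/T)\},\\
X_{t,T}&=x_0+\{J_t+(1-J_t)R_{t-1}S_{t-1,T}\}\,\xi_t.
\end{aligned}
\end{equation}
The first two equations are linear autoregressions with bounded random coefficients, of the type studied by Subba Rao \cite{SR}. Both restart when $J_t=0$, so they have unique solutions. The sample size enters only through rescaled time. We obtain $X_t(u)$ in the customary way, by fixing the argument of $\tau$ at $u$ and keeping the innovations.

\subsection{Properties of the process}

\begin{theorem}\label{th:ex}
Let $0<\rho<1$. The array \eqref{process}, $1\le t\le T$, has the following properties.
\begin{enumerate}
\item[(i)] It is locally stationary with weak exponent $\rho$. The density $f(u,x)$ is smooth with compact support, and $f(u,x)=(1-\lambda)\phi(0)(2-u)^{-d}$ for $x\in\cX$.
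\item[(ii)] It is $\beta$-mixing with $\beta(k)\le\lambda^{k-1}$. The densities of $X_{t,T}$ and of $(X_{t,T},X_{t',T})$, $t\ne t'$, are bounded uniformly in $t,t',T$.
\item[(iii)] Almost surely, $\|X_{t,T}-x_0\|\ge\delta_T/2$ for all $t$.
\end{enumerate}
\end{theorem}

The idea is as follows. The process can come close to $x_0$ only after a long run of $J_t=1$, which makes $R_t$ small. During the same run, $S_{t,T}$ amplifies its lag of size $1/T$ behind the moving target $\tau$. After a run of length $n$, the volatility is of order $2^{-n}+\gamma^n/T$, which is never below $\delta_T$. With a fixed target there is no lag, and the second term is absent. Each approximation $\{X_t(u)\}$ thus puts about $T\delta_T^d$ of its first $T$ values, a positive power of $T$, into a ball that the data never visit. The proof is in Appendix~\ref{appA}.

\section{Estimation in the general model}\label{sec:gen}

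\subsection{Assumptions}

Fix $\rho\in(0,1)$ and a constant $M$ that is sufficiently large in terms of $d$ and $\rho$. Let $\cP_\rho$ be the class of arrays $\{X_{t,T},\eps_{t,T}\}$, together with their approximations, such that $\E[\eps_{t,T}\mid X_{t,T}]=0$ and the following hold.
\begin{enumerate}
\item[(A1)] The regressors are locally stationary with weak exponent $\rho$.
\item[(A2)] $f$ is continuously differentiable in $(u,x)$, and $f$ and its first derivatives are bounded by $M$. Moreover, $f\ge1/M$ on $[0,1]\times\cX$.
\item[(A3)] The array is strongly mixing with $\alpha(k)\le Me^{-k/M}$.
\item[(A4)] $X_{t,T}$ has a density bounded by $M$, and $\E[e^{|\eps_{t,T}|/M}\mid X_{t,T}]\le2$. For $t'-t\ge M$, the pair $(X_{t,T},X_{t',T})$ has a density $f_{t,t'}$ with
\[
\E\big[(1+|\eps_{t,T}|)(1+|\eps_{t',T}|)\mid X_{t,T}=x,X_{t',T}=x'\big]f_{t,t'}(x,x')\le M.
\]
\end{enumerate}
These are the conditions of \cite{V}, with uniform constants and with dependence and error tails made benign in order to isolate the effect of $\rho$.

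We speak of \emph{Gaussian errors} if the errors are i.i.d.\ $N(0,1)$ and independent of the regressors. By Theorem~\ref{th:ex}, the process \eqref{process} with Gaussian errors lies in $\cP_\rho$. Let $\cP^*_\rho\subset\cP_\rho$ consist of the arrays with exponent $\rho$ in the moment sense, independent regressors within each row, and Gaussian errors.

For $s\ge1$, let $\cH_s$ be the class of functions on $[0,1]\times\cX$ whose derivatives up to order $k=\lceil s\rceil-1$ are bounded by $M$, those of order $k$ being $(s-k)$-H\"older with constant $M$. We call $r_T$ the \emph{minimax rate} for a given loss if two statements hold. First, some estimator has loss $O_p(r_T)$ uniformly over the arrays and functions considered. Second, for some $c>0$ and all large $T$, every estimator has loss at least $cr_T$ with probability at least $c$ for one of them.

\subsection{Minimax rates}

\begin{theorem}\label{th:mm}
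Let $0<\rho<1$, $s\ge1$ and $1\le q\le\infty$. Put $L_T=\log T$ if $q=\infty$ and $L_T=1$ otherwise. Over $\cP_\rho$ and $\cH_s$, the minimax rate for $m$ in $L_q([0,1]\times\cX)$ is
\[
\Big(\frac{L_T}{T}\Big)^{s/(2s+d+1)}+T^{-(s+d/q)\rho/(d+\rho)}.
\]
It is attained by an estimator that does not use $\rho$. The lower bound holds for the single array \eqref{process} with Gaussian errors, and also for a single array in $\cP^*_\rho$.
\end{theorem}

The first term is the rate of Stone \cite{St82} in dimension $d+1$. The second is the norm of a smooth bump hidden in the gap, and it cannot be avoided even if the law of the regressors is known. In the uniform norm, the first term prevails exactly when $\rho\ge d/(2s+d)$. For any $\rho<1$ and $s$, this fails once $d$ is large enough.

To define the estimator, let $h$ be a power of $2$ within a factor $2$ of $(L_T/T)^{1/(2s+d+1)}$. A \emph{cell} is a set $A\times Q$, where $A\subset[0,1]$ is a dyadic interval of length $h$ and $Q\subset\cX$ is a dyadic cube of side $\ell\in[h,1]$. Let $P$ be the vector of monomials of degree less than $s$, in the coordinates that map the cell onto $[0,1]^{d+1}$, and set $P=0$ outside the cell. Let $\sigma_0>0$ be the least eigenvalue of $\int PP^\top$ in these coordinates. We call the cell \emph{usable} if
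\[
\hat G=\frac1{Th\ell^d}\sum_t(PP^\top)(t/T,X_{t,T})
\]
has least eigenvalue at least $\sigma_0/(4M)$. At each point, the estimate is the least squares polynomial of the smallest usable cell containing it, or zero if there is none.

\subsection{Uniform convergence rates for NW estimates}

Let $K$ be a symmetric Lipschitz probability density supported in $[-1,1]$. Write $\kappa_0=\int K^2$, $\kappa_2=\int v^2K(v)\,dv$ and $I_h=[h,1-h]$. The NW estimator is
\[
\hat m(u,x)=\frac{\sum_tK_t(X_{t,T})Y_{t,T}}{\sum_tK_t(X_{t,T})},\qquad
K_t(y)=K\Big(\frac{t/T-u}h\Big)\prod_{j=1}^dK\Big(\frac{y^j-x^j}h\Big).
\]
We assume $h\to0$ and $h/\delta_T\to\infty$. The latter is the condition $T^\rho h^{d+\rho}\to\infty$ of \cite[Theorem 4.2]{V}. Theorem~\ref{th:ex} explains it: for $h<\delta_T/2$, the estimator can be undefined at $x_0$.

\begin{theorem}\label{th:nw}
Let $0<\rho<1$, $h\to0$ and $h/\delta_T\to\infty$. Put $b_T=T^{-\rho}h^{1-d-\rho}$, and let $\mathcal E_T$ be the supremum of $|\hat m-m|$ over $I_h^{d+1}$.
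\begin{enumerate}
\item[(i)] For every array in $\cP_\rho$ and every twice continuously differentiable $m$,
\[
\mathcal E_T=O_p\Big(\sqrt{\frac{\log T}{Th^{d+1}}}+h^2+b_T\Big).
\]
\item[(ii)] For the array \eqref{process} with Gaussian errors and $m(u,x)=(x^1-\frac12)+(x^1-\frac12)^2$, we have $(h^2+b_T)/\mathcal E_T=O_p(1)$.
\end{enumerate}
\end{theorem}

Part (i) improves the term $T^{-\rho}h^{-d}$ of \cite{V} by the factor $h^{1-\rho}$. Two of the three remainders in his proof are already of order $b_T$, so the main point is part (ii). It shows that no such bandwidth gives a rate better than $T^{-2\rho/(d+1+\rho)}$. Compared with the term $T^{-2\rho/(d+\rho)}$ in Theorem~\ref{th:mm}, the NW estimator pays for one more dimension. It reaches the rate $(\log T/T)^{2/(d+5)}$ for all arrays in $\cP_\rho$ if and only if $\rho\ge(d+1)/(d+4)$, and it is suboptimal for every smaller $\rho$.

\subsection{Asymptotic normality}

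With index $0$ for time, let
\[
B(u,x)=\frac{\kappa_2}2\sum_{i=0}^d\big(2\,\partial_im\,\partial_if+f\,\partial^2_{ii}m\big)(u,x).
\]

\begin{theorem}\label{th:clt}
Let $Th^{d+5}\to c_h\in(0,\infty)$ and let $m$ be twice continuously differentiable. Take an array in $\cP_\rho$ whose errors are i.i.d.\ with a fixed law of variance $\sigma^2$ and independent of the regressors. If $\rho>(d+1)/(d+4)$, then for $(u,x)\in(0,1)^{d+1}$,
\begin{equation}\label{clt}
\sqrt{Th^{d+1}}\,\big(\hat m(u,x)-m(u,x)\big)\stackrel d\longrightarrow N\Big(\frac{\sqrt{c_h}\,B(u,x)}{f(u,x)},\frac{\kappa_0^{d+1}\sigma^2}{f(u,x)}\Big).
\end{equation}
If $\rho\le(d+1)/(d+4)$, then \eqref{clt} fails at $x=x_0$ for $m(u,x)=x^1$ and some array in $\cP_\rho^*$.
\end{theorem}

The limit is that of \cite[Theorem 4.3]{V}. The proofs for this section are in Appendix~\ref{appB}.

\section{Locally stationary additive models}\label{sec:add}

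Let $\cH^{\rm add}$ be the set of $m\in\cH_2$ of the form $m_0(u)+\sum_{j=1}^dm_j(u,x^j)$. As in \cite{V}, the components are identified by
\begin{equation}\label{norm}
\int_\cX m_j(u,x^j)f(u,x)\,dx=0\qquad\text{for all $u$ and }j=1,\dots,d.
\end{equation}

\begin{theorem}\label{th:add}
Let $0<\rho<1$. Over $\cP_\rho$ and $\cH^{\rm add}$, the minimax rates in the uniform norm are
\begin{align*}
&(\log T/T)^{1/3}+T^{-2\rho/(1+\rho)}&&\text{for the function $m$,}\\
&(\log T/T)^{1/3}+T^{-2\rho/(2+\rho)}&&\text{for each component $m_j$, $j\ge1$.}
\end{align*}
The lower bounds hold within $\cP_\rho^*$.
\end{theorem}

Neither rate depends on $d$, so additivity removes the curse of dimensionality from the nonstationarity term as well. The thresholds for the two-dimensional rate are $1/5$ and $2/5$. The components are harder than their sum because \eqref{norm} refers to the stationary density on the cube, and the data do not reveal how much mass has been carried across its faces. Our estimator is an additive piecewise linear fit in the manner of Stone \cite{St85}. It is recentered with a weight that vanishes on the faces, and its tuning uses $\rho$ and $M$.

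Smooth backfitting, due to Mammen et al.\ \cite{MLN} and adapted to this setting in \cite{V}, centers with a weight that jumps at the faces. To define it, fix $u$ and put $K_h(v,y)=K((v-y)/h)/\int_0^1K((v'-y)/h)\,dv'$ for $v,y\in[0,1]$. Let $w_t$ be weights that sum to one and are proportional to $K_h(u,t/T)I(X_{t,T}\in\cX)$. Set $\tilde m_0=\sum_tw_tY_{t,T}$ and
\begin{gather*}
\hat p_j(v)=\sum_tw_tK_h(v,X^j_{t,T}),\qquad
\hat p_{jk}(v,y)=\sum_tw_tK_h(v,X^j_{t,T})K_h(y,X^k_{t,T}),\\
\hat m_j(v)=\sum_tw_tK_h(v,X^j_{t,T})Y_{t,T}/\hat p_j(v).
\end{gather*}
The backfitting estimates $\tilde m_j=\tilde m_j(u,\cdot)$ solve
\begin{equation}\label{sbf}
\tilde m_j(v)=\hat m_j(v)-\sum_{k\ne j}\int_0^1\tilde m_k(y)\frac{\hat p_{jk}(v,y)}{\hat p_j(v)}\,dy-\tilde m_0,\qquad\int_0^1\tilde m_j\hat p_j=0.
\end{equation}

\begin{theorem}\label{th:sbf}
Let $0<\rho<1$. There are an array in $\cP^*_\rho$ and a smooth $m\in\cH^{\rm add}$ with the following property. If $h\to0$ and $Th^3\ge T^\kappa$ for some $\kappa>0$, then for each $u\in(0,1)$,
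\[
\sup_{v\in[0,1]}\Big|\tilde m_1(u,v)-m_1(u,v)-\frac{\bar\delta_T}{2-\bar\delta_T}\Big|=O_p\Big(\sqrt{\frac{\log T}{Th^2}}+h^2\Big).
\]
\end{theorem}

For $h\asymp T^{-1/6}$ and $\rho<1/2$, the shift of order $T^{-\rho/(1+\rho)}$ dominates, and the conclusions of \cite[Theorems 5.1 and 5.2]{V} fail. The value $1/2$ required there can thus not be lowered. For $2/5\le\rho<1/2$, the obstacle is the method and not the problem. Both theorems are proved in Appendix~\ref{appC}.

\section{Concluding remarks}

An approximation error of order $1/T$ in probability can determine the rate of estimation, even under geometric mixing. The damage is done by rare large errors that all occur in one part of the design space.

Our lower bounds concern the general assumption of local stationarity. We do not claim them for the nonlinear autoregressions in \cite[Section 3]{V}. Indeed, consider a Markov chain whose kernels contract in total variation and are Lipschitz in time in that distance. By \cite{Tr}, its marginals are within $O(1/T)$ of the stationary ones in total variation, which excludes a gap as large as ours. It would be useful to know which models with a hidden state admit gaps. We also leave open how the thresholds change under slow polynomial mixing.

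\appendix

\section{The volatility model}\label{appA}

In the appendices, $c$ and $C$ are positive constants that may change from line to line, and $T$ is large where necessary.

\subsection*{Proof of Theorem \ref{th:ex}}

Let $N_t=\min\{n\ge0:J_{t-n}=0\}$, so that $\P(N_t\ge n)=\lambda^n=\gamma^{-\rho n}$. Iterating from the last restart gives
\[
R_t=2^{-N_t},\qquad S_{t,T}=\tau(t/T)+D_{N_t}/T,\qquad D_n=\sum_{k=1}^n(2\gamma)^k,
\]
whereas the recursion with fixed $u$ gives $S_t(u)=\tau(u)$. On $\{J_t=1\}$, both $X_{t,T}$ and $X_t(u)$ equal $x_0+\xi_t$. On $E_{t,n}=\{J_t=0,N_{t-1}=n\}$,
\[
X_t(u)=x_0+2^{-n}\tau(u)\xi_t,\qquad X_{t,T}=x_0+c_{t,n}\xi_t,\qquad c_{t,n}=2^{-n}\Big\{\tau\Big(\frac{t-1}T\Big)+\frac{D_n}T\Big\}.
\]
We have $\gamma^n\le2^{-n}D_n\le2\gamma^n$ for $n\ge1$, and $1\le\tau\le2$ on $[0,1]$. With $\bar c_n=\max\{2^{-n},\gamma^n/T\}$, it follows that
\begin{equation}\label{c}
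\bar c_n\le c_{t,n}\le4\bar c_n,\qquad |c_{t,n}-2^{-n}\tau(u)|\le3\gamma^n\Big(\Big|\frac tT-u\Big|+\frac1T\Big).
\end{equation}

(i) By \eqref{c}, we may take $U_{t,T}(u)=6\gamma^{N_{t-1}}$, and then $\P(U_{t,T}(u)>z)\le(z/6)^{-\rho}$. The density of $2^{-N_{t-1}}\xi_t$ at $v\neq0$ is
\[
\sum_{n\ge0}(1-\lambda)\lambda^n2^{nd}\psi(2^nv)=\sum_{n\ge0}\{\phi(2^nv)-\phi(2^{n+1}v)\}=\phi(v).
\]
Hence $f(u,x_0+y)=\lambda\psi(y)+(1-\lambda)\tau(u)^{-d}\phi(y/\tau(u))$, which has the stated form for $\|y\|\le1/2$.

(ii) Replace the innovations up to time $t$ by an independent copy. The resulting array has the same law and is independent of the original one up to time $t$. The two agree from time $t+k$ onward unless $J_{t+1}=\dots=J_{t+k-1}=1$. Thus $\beta(k)\le\lambda^{k-1}$.

For the densities, put $E_{t,-1}=\{J_t=1\}$, $c_{t,-1}=1$ and $n_+=\max\{n,0\}$. Then $\P(E_{t,n})\le\lambda^{n_+}$. For $t\ne t'$ we also have $\P(E_{t,n}\cap E_{t',n'})\le\lambda^{n_++n'_+}$, because runs of ones that end at different zeros are disjoint. The $\xi_t$ are independent of each other and of the $J_t$. So the densities of $X_{t,T}-x_0$ and of the corresponding pair are at most $H_t(y)$ and $H_t(y)H_{t'}(y')$, where
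\[
H_t(y)=\sum_{n\ge-1}\lambda^{n_+}c_{t,n}^{-d}\,\psi(y/c_{t,n}).
\]
Each term is at most $\sup\psi$, since $c_{t,n}\ge2^{-n_+}$. A term with $n\ge0$ vanishes unless $\|y\|/8\le\bar c_n\le2\|y\|$. This happens for at most five $n$ on each of the two branches of $\bar c_n$. Hence $H_t\le11\sup\psi$.

(iii) We have $\bar c_n\ge(2^{-n})^{d/(d+\rho)}(\gamma^n/T)^{\rho/(d+\rho)}=\delta_T$ and $\|\xi_t\|\ge1/2$. \qed

\section{The general model}\label{appB}

\subsection*{Auxiliary results}

The constants in the next two lemmas are uniform over $\cP_\rho$.

\begin{lemma}\label{lem:conc}
Fix $\kappa,\nu>0$. Let $A\subset[0,1]$ be an interval and $Q$ a Borel set of volume $|Q|\le1$, with $n=T|A||Q|\ge T^\kappa$. Let $F$ vanish outside $A\times Q$, with $|F|\le1$. Put $Z=\sum_tF(t/T,X_{t,T})W_t$, where $W_t=1$ or $W_t=\eps_{t,T}$. Then
\[
\P(|Z-\E Z|>z\sqrt n)\le4e^{-cz^2}+T^{-\nu}\qquad\text{for }1\le z\le\log T.
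\]
\end{lemma}

\begin{proof}
We follow the truncation and blocking scheme of Hansen \cite{Ha}, based on Theorem 2.1 of Liebscher \cite{Li}. The latter concerns a sum $\Sigma$ of $N$ centered mixing variables bounded by $b$. It states that for $k\le N$ and $y>4kb$,
\[
\P(|\Sigma|>y)\le4\exp\Big(-\frac{y^2}{64N\sigma_k^2/k+\frac83ykb}\Big)+4\frac Nk\alpha(k),
\]
where $\sigma_k^2$ is the largest variance of a sum of at most $k$ consecutive terms.

Truncate $W_t$ at $\log^2T$. By (A4), the probability that this changes $Z$, and the change in $\E Z$, are both smaller than any power of $1/T$. The truncated terms have variance at most $C|Q|$. At lag $l\ge M$, their covariance is at most $C|Q|^2$ by (A4), and at most $C\alpha(l)^{1/2}$ by Davydov's inequality. It is therefore at most $C|Q|\alpha(l)^{1/4}$, and so $\sigma_k^2\le Ck|Q|$. Now take $N\le2T|A|$, $k=\lceil\log^2T\rceil$, $b=2\log^2T$ and $y=z\sqrt n/2$. The denominator in the exponent is at most $Cn$, and the last term is smaller than any power of $1/T$.
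\end{proof}

In particular, $|Z-\E Z|\le C\sqrt{n\log T}$ holds with probability tending to one, simultaneously for polynomially many such sums. For kernel sums, it holds uniformly in the evaluation point. To see this, use a grid of polynomially small mesh, the Lipschitz property of $K$, and the event $\max_t|\eps_{t,T}|\le\log^2T$.

\begin{lemma}\label{lem:loss}
Let $Q$ be a cube of side $\ell$. Let $G:\R^d\to[0,1]$ vanish outside $Q$ and be $C/\ell$-Lipschitz on $Q$. For $0<\eta<1/2$,
\[
\E G(X_{t,T})\ge\E G(X_t^*)-C'\eta\ell^d-\P(X_t^*\in Q,\ \Delta_t>\eta\ell).
\]
\end{lemma}

\begin{proof}
Suppose that $X_t^*$ lies in $Q$ at distance more than $\eta\ell$ from its boundary, and that $\Delta_t\le\eta\ell$. Then $X_{t,T}\in Q$ and $G(X_{t,T})\ge G(X_t^*)-C\eta$. By (A2), $Q$ has probability at most $M\ell^d$ and its boundary layer has probability at most $2dM\eta\ell^d$. In the remaining cases use $0\le G\le1$.
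\end{proof}

The examples in $\cP^*_\rho$ are built from one \emph{base design}. Let $\phi_0$ be a smooth, compactly supported density on $\R$ that equals $1/4$ on $[-1,2]$, and let the $X_t$ be i.i.d.\ with density $\prod_j\phi_0(x^j)$. Unless stated otherwise, $X_t(u)=X_t$ for all $u$. An array obtained by modifying each $X_t$ separately, with Gaussian errors, belongs to $\cP_\rho^*$ as soon as its densities and $\E(T\Delta_t)^\rho$ are bounded by suitable constants. All our modifications at most double the maximum of the density.

\subsection*{Proof of Theorem \ref{th:mm}}

\textsc{Lower bound.}
For the array in $\cP_\rho^*$, take
\[
X_{t,T}=X_t+2\delta_Te_1I(\|X_t-x_0\|\le\delta_T).
\]
Then $\E(T\Delta_t)^\rho\le(2\delta_T)^d(2T\delta_T)^\rho=2^{d+\rho}$. Both this array and \eqref{process} avoid $\{\|x-x_0\|<\delta_T/2\}$. Let $\chi\neq0$ be smooth with support in $\{\|v\|<1/2\}$. For small $c$, the functions $0$ and $c\delta_T^s\chi((x-x_0)/\delta_T)$ lie in $\cH_s$ and generate the same data. Their $L_q$ distance is a constant times $\delta_T^{s+d/q}$, which gives the second term.

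The first term follows by the classical argument, which needs only bounded marginal densities. Let $h=(L_T/T)^{1/(2s+d+1)}$. Choose $L\asymp h^{-d-1}$ smooth bumps in $[0,1]^{d+1}$ with disjoint supports, width $h$ and height $c_0h^s$. With Gaussian errors, the Kullback divergence between a sum $m$ of $k$ bumps and the zero function is
\[
\frac12\sum_t\E\,m(t/T,X_{t,T})^2\le Ckc_0^2Th^{2s+d+1}=Ckc_0^2L_T.
\]
For $q=\infty$, take zero and the $L$ single bumps. For $q<\infty$, take zero and $2^{L/8}$ sums such that any two hypotheses differ in at least $L/8$ bumps \cite[Lemma 2.9]{Ts}. In both cases the hypotheses are $ch^s$-separated. For small $c_0$, the divergences are below one tenth of the logarithm of the number of hypotheses. By \cite[Theorem 2.5]{Ts}, every estimator then errs by half the separation with probability bounded away from zero.

\medskip
\textsc{Usable cells.}
For a cell $A\times Q$ of side $\ell$, put
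\[
\Pi(A,Q)=\frac1{Th}\sum_{t/T\in A}\P(X_t^*\in Q,\ \Delta_t>\eta\ell).
\]
Apply Lemma~\ref{lem:loss} to a multiple of $(a^\top P)^2(t/T,\cdot)$, where $a$ is a Euclidean unit vector. Using $f\ge1/M$ and $Th\to\infty$, we get
\[
a^\top(\E\hat G)a\ge\sigma_0/M-o(1)-C\eta-C\,\Pi(A,Q)/\ell^d.
\]
Fix $\eta$ with $2C\eta\le\sigma_0/(2M)$, and call the cell \emph{damaged} if $\Pi(A,Q)>\eta\ell^d$. There are at most $T$ cells, and $Th^{d+1}$ grows polynomially. By Lemma~\ref{lem:conc}, with probability tending to one, $\hat G-\E\hat G=o(1)$ uniformly over the cells. On this event every undamaged cell is usable.

For fixed $A$ and $\ell$, \eqref{tail} gives $\sum_Q\Pi(A,Q)\le C(T\ell)^{-\rho}$. This has two consequences. The damaged cells of side $\ell$ have total volume at most $C(T\ell)^{-\rho}$, and there are none if $\ell>C\delta_T$. Let $\ell(u,x)$ be the side selected at $(u,x)$. If $\ell(u,x)=2\ell$ with $\ell\ge h$, then $(u,x)$ lies in a damaged cell of side $\ell$. Thus $\ell(u,x)\le\max\{h,C\delta_T\}$. For $q<\infty$, summing over dyadic $\ell$ and using $sq>\rho$, we obtain
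\begin{equation}\label{side}
\int\ell(u,x)^{sq}\,du\,dx\le h^{sq}+C\sum_{\ell\le C\delta_T}\ell^{sq}(T\ell)^{-\rho}\le h^{sq}+C\delta_T^{sq+d}.
\end{equation}

\medskip
\textsc{Upper bound.}
Let $\zeta(A,Q)$ be the Euclidean norm of $(Th\ell^d)^{-1/2}\sum_tP(t/T,X_{t,T})\eps_{t,T}$. On a cell, $m$ is within $C\ell^s$ of its Taylor polynomial. On the event above, the cell contains at most $CTh\ell^d$ observations. If it is usable, its least squares fit therefore differs from $m$ by at most
\[
C\{\ell^s+\zeta(A,Q)(Th\ell^d)^{-1/2}\}.
\]
By Lemma~\ref{lem:conc}, $\max\zeta\le C\sqrt{\log T}$ with probability tending to one. This settles $q=\infty$. For $q<\infty$, the lemma also gives $\E\min\{\zeta,\log T\}^q\le C$. Summing over all cells,
\[
\E\sum_{A,Q}h\ell^d\min\{\zeta(A,Q),\log T\}^q(Th\ell^d)^{-q/2}\le C\sum_{\ell\ge h}(Th\ell^d)^{-q/2}\le C(Th^{d+1})^{-q/2}.
\]
Markov's inequality and \eqref{side} complete the proof. \qed

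\subsection*{Proof of Theorem \ref{th:nw}}

Put $v_T=(Th^{d+1})^{-1/2}$. This is polynomially small, because $h\ge\delta_T$ and $\rho<1$. Let $G_t(y)=K_t(y)\{m(t/T,y)-m(u,x)\}$. Then $\hat m-m=(\hat g^V+\hat g^B)/\hat f$, where
\[
\hat f=v_T^2\sum_tK_t(X_{t,T}),\qquad\hat g^V=v_T^2\sum_tK_t(X_{t,T})\eps_{t,T},\qquad\hat g^B=v_T^2\sum_tG_t(X_{t,T}).
\]

(i) By Lemma~\ref{lem:conc}, these three sums deviate from their means by $O_p(v_T\sqrt{\log T})$, uniformly on $I_h^{d+1}$. For $\hat g^B$ the bound has an extra factor $h$. Moreover, $\E\hat g^V=0$.

The function $G_t$ is bounded by $Ch$ and is $C$-Lipschitz on $\R^d$. Hence \eqref{tail} yields
\begin{equation}\label{swap}
v_T^2\sum_t|\E G_t(X_{t,T})-\E G_t(X_t^*)|\le Ch^{-d}\max_t\E\min\{\Delta_t,h\}\le Cb_T.
\end{equation}
In $v_T^2\sum_t\E G_t(X_t^*)$, replacing the sum over $t$ by an integral costs $O(1/T)=o(h^2)$. A Taylor expansion of $m$ and $f$ then gives
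\begin{equation}\label{bias}
\E\hat g^B=h^2B(u,x)+o(h^2)+O(b_T)
\end{equation}
uniformly. The same argument applied to $K_t$ shows that $\E\hat f=f+o(1)+O(b_T/h)$. Since $b_T/h=(\delta_T/h)^{d+\rho}\to0$, we get $\hat f\to f$ uniformly in probability, and (i) follows. Applied to $K_t^2$, the argument gives
\begin{equation}\label{var}
v_T^2\sum_tK_t(X_{t,T})^2=\kappa_0^{d+1}f(u,x)+o_p(1).
\end{equation}

(ii) Let $g(v)=v^1\prod_jK(v^j)$ and let $z$ be a point at which $g$ is maximal. Then $g(z)>0$ and $\|z\|\le1$. Define
\[
\Psi_t=\E g\Big(z+\frac{X_{t,T}-x_0}h\Big)-\E g\Big(z+\frac{X_t^*-x_0}h\Big).
\]
We claim that, uniformly in $t$,
\begin{equation}\label{psi}
\Psi_t\le-c(Th)^{-\rho}.
\end{equation}
In the notation of Appendix~\ref{appA},
\[
\Psi_t=\sum_{n\ge0}\P(E_{t,n})\,\E\big[g(z+c_{t,n}\xi_t/h)-g(z+2^{-n}\tau(t/T)\xi_t/h)\big].
\]
Let $n_0$ be the largest integer with $2^{-n_0}\ge\delta_T$. Then $\lambda^{n_0}\le(2\delta_T)^d$ and $\gamma^{n_0}\le T\delta_T$. As $g$ is Lipschitz and $\lambda\gamma>1$, \eqref{c} shows that the terms with $n\le n_0$ contribute at most
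\[
C(\lambda\gamma)^{n_0}/(Th)\le C\delta_T^{d+1}/h
\]
in absolute value.

For $n>n_0$, replace the second value of $g$ by $g(z)$. The total error is at most $C\sum_{n>n_0}(\lambda/2)^n/h\le C\delta_T^{d+1}/h$. After this replacement every term is nonpositive, because $z$ maximizes $g$. If $\gamma^n>4Th$, then $n>n_0$ and $\|c_{t,n}\xi_t/h\|>2$, so the term equals $-g(z)\P(E_{t,n})$. These events have total probability at least $(1-\lambda)\lambda(4Th)^{-\rho}$. Finally,
\[
\delta_T^{d+1}/h=(Th)^{-\rho}(\delta_T/h)^{1-\rho}=o((Th)^{-\rho}),
\]
which proves \eqref{psi}.

Now take $u=1/2$ and $x_\pm=x_0\mp hz$. Since $f$ is constant in $x$ on $\cX$, the stationary part of $\E\hat g^B$ at both points is $(1+o(1))\kappa_2f(\frac12,x_0)h^2$. For the remaining part, write
\[
m(t/T,y)-m(u,x)=(y^1-x^1)+\big\{2(x^1-\tfrac12)(y^1-x^1)+(y^1-x^1)^2\big\}.
\]
As in \eqref{swap}, the braces contribute $O(hb_T)$. Since $g$ is odd and $\xi_t$ is symmetric, the first term contributes $\pm\Theta_T$ at $x_\pm$, where
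\[
\Theta_T=\frac{h^{1-d}}{Th}\sum_tK\Big(\frac{t/T-u}h\Big)\Psi_t\le-cb_T.
\]
So $a_T=\E\hat g^B(\frac12,x_-)\ge c(h^2+b_T)$.

At this point, $\hat g^B=a_T+O_p(hv_T)$ by Lemma~\ref{lem:conc}. Given the regressors, $\hat g^V$ is centered normal. By \eqref{var}, we thus have $\hat g^V+\hat g^B=a_T+v_TZ_T$, where $Z_T$ converges to a nondegenerate normal law. Pass to a subsequence along which $a_T/v_T$ converges in $[0,\infty]$. Whether the limit is finite or not, $a_T/|a_T+v_TZ_T|=O_p(1)$. As $\hat f=O_p(1)$, this proves (ii). \qed

\subsection*{Proof of Theorem \ref{th:clt}}

Let $\rho_0=(d+1)/(d+4)$. For $\rho>\rho_0$, we have $h/\delta_T\to\infty$ and $b_T=o(h^2)$. By \eqref{bias}, $\hat g^B/v_T\to\sqrt{c_h}B(u,x)$ in probability. Given the regressors, $\hat g^V/v_T$ is a weighted sum of i.i.d.\ errors with weights $O(v_T)$. By \eqref{var} and Lindeberg's theorem, it converges to $N(0,\kappa_0^{d+1}\sigma^2f(u,x))$. This proves \eqref{clt}.

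For the converse, start from the base design. Whenever $\|X_t-x_0\|\le h$, replace $X_t^1$ by $\frac12+|X_t^1-\frac12|$ with probability $c_0h$, independently over $t$. Then
\[
\E(T\Delta_t)^{\rho_0}\le Cc_0h^{d+1}(Th)^{\rho_0}=Cc_0(Th^{d+5})^{\rho_0}.
\]
For small $c_0$, the array is thus in $\cP^*_\rho$ for all $\rho\le\rho_0$. The statements on $\hat f$, on $\hat g^V$ and on the fluctuation of $\hat g^B$ remain valid, since $h\gg T^{-\rho_0/(d+\rho_0)}$. For $m=x^1$ we have $B(u,x_0)=0$, but
\[
\E\hat g^B(u,x_0)=(1+o(1))\,c_0h^2f(u,x_0)\int|v|K(v)\,dv.
\]
The limit in \eqref{clt} therefore has a strictly positive mean in place of zero. \qed

\section{The additive model}\label{appC}

\subsection*{Proof of Theorem \ref{th:add}}

\textsc{Lower bounds.}
For the term $(\log T/T)^{1/3}$, use the unmodified base design and the classical argument in the proof of Theorem~\ref{th:mm}, with $s=2$ and bumps in the two variables $(u,x^1)$. Choose bumps that integrate to zero in $x^1$ for every $u$. Each hypothesis then equals its own first component, so the bound holds for both $m$ and $m_1$.

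Next, let $X_{t,T}=X_t+2\bar\delta_Te_1I(|X_t^1-\frac12|\le\bar\delta_T)$. Then $\E(T\Delta_t)^\rho\le C\bar\delta_T(T\bar\delta_T)^\rho=C$, and the slab $|x^1-\frac12|<\bar\delta_T$ is empty. A bump in $x^1$ of height $c\bar\delta_T^2$ fits into it. This gives the lower bound for $m$.

For the component, fix $T$ and put $w=T^{-\rho/(2+\rho)}$. Let $\chi\ne0$ be smooth with support in $(0,1)$ and $0\le\chi\le1/8$. Define
\[
\phi_1(y)=\phi_0(y)-w\chi\Big(\frac{y-1+w}w\Big)+w\chi\Big(\frac{y-1}w\Big).
\]
This density is at least $1/8$ on $[0,1]$, and its derivative is bounded uniformly in $w$. Let $X_t'=X_t+we_1$ with conditional probability $4w\chi((X_t^1-1+w)/w)$, and $X_t'=X_t$ otherwise. The first coordinate of $X'_t$ has density $\phi_1$, and
\[
\E(T\|X_t-X_t'\|)^\rho\le w^2(Tw)^\rho=1.
\]
We compare two members of $\cP_\rho^*$. The first is the base design. In the second, the approximations and all rows other than row $T$ are given by $X_t'$, while row $T$ is given by $X_t$. With $m(u,x)=x^1$, the data at sample size $T$ are the same in both cases. By \eqref{norm}, the first components are $x^1-\frac12$ and $x^1-\int_0^1y\phi_1(y)\,dy/\int_0^1\phi_1$. Since
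\[
\int_0^1(y-\tfrac12)\phi_1(y)\,dy=-(\tfrac12+o(1))\,w^2\int\chi,
\]
they differ by at least $cw^2$. This is the required bound.

\medskip
\textsc{An additive least squares fit.}
Let $h$ be the smallest reciprocal of an integer with $h\ge\max\{(\log T/T)^{1/6},C_0\bar\delta_T\}$, where $C_0$ is chosen below. Divide $[0,1]$ into intervals of length $h$, and let $A$ be one of them. For each $j$ and each such interval $I$, call $A\times\{x\in\cX:x^j\in I\}$ the slab $(j,I)$.

Let $\cG_j$ be the space of functions on $A\times\cX$ that are affine in $(u,x^j)$ on each slab $(j,I)$. As a basis we use $1$, $(u-\inf A)/h$ and $(x^j-\inf I)/h$, each restricted to one slab. On $A\times\cX$, let $\hat m$ be the least squares fit from $\cG=\cG_1+\dots+\cG_d$. Write
\[
\|g\|_2^2=\frac1h\int_{A\times\cX}g^2,\qquad
\langle g,g'\rangle_T=\frac1{Th}\sum_{t/T\in A}I(X_{t,T}\in\cX)\,(gg')(t/T,X_{t,T}),
\]
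and let $\|\cdot\|_T$ be the associated seminorm.

Every $g\in\cG$ can be written as $\sum_jg_j$ with $g_j\in\cG_j$ and $\int_0^1g_j(u,y)\,dy=0$ for $j\ge2$. These summands are orthogonal. Let $a_{j,I}$ be the supremum of $|g_j|$ on the slab $(j,I)$, and let $\theta$ be the coefficient vector of $(g_1,\dots,g_d)$, with Euclidean norm $|\theta|$. Then
\begin{equation}\label{equiv}
\|g\|_2^2\asymp h\sum_{j,I}a_{j,I}^2\asymp h|\theta|^2,\qquad h\sum_{j,I}a_{j,I}\le C\|g\|_2 .
\end{equation}

Note that $\sqrt{\log T/T}\le h^3$. By Lemma~\ref{lem:conc}, with probability tending to one and for all $A$ at once, all basis functions $\varphi,\varphi'$ satisfy
\begin{equation}\label{entries}
|\langle\varphi,\varphi'\rangle_T-\E\langle\varphi,\varphi'\rangle_T|\le Ch^3,\qquad|\langle\eps,\varphi\rangle_T|\le Ch^3.
\end{equation}
We work on this event. In particular, a slab has empirical mass at most $Ch$. The intersection of two slabs with different $j$ has empirical mass at most $Ch^2$.

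We first show that
\begin{equation}\label{coer}
\|g\|_T^2\ge c\|g\|_2^2\qquad\text{for all }g\in\cG.
\end{equation}
For a small cube $Q=I_1\times\dots\times I_d$, put $\Gamma_Q=\sum_ja_{j,I_j}^2$. On $A\times Q$, the function $g^2$ is at most $d\,\Gamma_Q$ and is $C\Gamma_Q/h$-Lipschitz in $x$. By \eqref{equiv},
\[
\sum_Qh^d\Gamma_Q\le C\|g\|_2^2,\qquad\max_Q\Gamma_Q\le C\|g\|_2^2/h.
\]
Apply Lemma~\ref{lem:loss} on each $Q$, sum over $Q$ and $t$, and use \eqref{tail}. This gives
\[
\E\|g\|_T^2\ge\big\{1/M-o(1)-C\eta-Ch^{-1}(T\eta h)^{-\rho}\big\}\|g\|_2^2.
\]
Here $h^{-1}(Th)^{-\rho}=(\bar\delta_T/h)^{1+\rho}\le1/C_0$. Taking $\eta$ small and then $C_0$ large makes the braces at least $1/(2M)$. There are $3d/h$ basis functions, so \eqref{entries} yields
\[
\big|\|g\|_T^2-\E\|g\|_T^2\big|\le Ch^2|\theta|^2\le Ch\|g\|_2^2.
\]
This proves \eqref{coer}.

\medskip
\textsc{Upper bound for $m$.}
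Since $m(u,x)=\sum_jm(u,x^je_j)-(d-1)m(u,0)$, there is a $g^*\in\cG$ within $Ch^2$ of $m$ on $A\times\cX$. From now on let $g=\hat m-g^*$, decomposed as above. The normal equations and \eqref{entries} give
\[
|\langle g,\varphi\rangle_T|=|\langle m-g^*+\eps,\varphi\rangle_T|\le Ch^3
\]
for each basis function $\varphi$. By \eqref{coer} and \eqref{equiv},
\[
c\|g\|_2^2\le\langle g,g\rangle_T\le Ch^3\sum_{j,I}a_{j,I}\le Ch^2\|g\|_2.
\]
Hence $\|g\|_2\le Ch^2$ and $\sum_{j,I}a_{j,I}\le Ch$.

Now let $\varphi\in\cG$ be the restriction of $g_j$ to the slab $(j,I)$. Using \eqref{coer} once more,
\[
ch\,a_{j,I}^2\le\langle g_j,\varphi\rangle_T=\langle g,\varphi\rangle_T-\sum_{k\ne j}\langle g_k,\varphi\rangle_T
\le Ca_{j,I}\Big(h^3+h^2\sum_{k,I'}a_{k,I'}\Big)\le Ch^3a_{j,I}.
\]
So $a_{j,I}\le Ch^2$ for all $j$ and $I$, and $\sup|\hat m-m|\le Ch^2$. This is the asserted rate.

\medskip
\textsc{Upper bound for the components.}
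Put $\bar m_j(u,x)=m(u,x^je_j)$ and $\Lambda_u(G)=\int_\cX G(u,x)f(u,x)\,dx$. By \eqref{norm},
\[
m_j=\bar m_j-\Lambda_u(\bar m_j)/\Lambda_u(1),\qquad\Lambda_u(1)\ge1/M.
\]
Let $w=T^{-\rho/(2+\rho)}$. Let $\omega_0$ vanish outside $[0,1]$, be symmetric about $1/2$, and be piecewise linear with values $0,\frac32,1,1$ at $0,\frac w2,w,\frac12$. Then $\omega_0-1$ integrates to zero over $[0,w]$ and over $[1-w,1]$, and it vanishes in between. Put $\omega(x)=\prod_j\omega_0(x^j)$.

Divide time into intervals of equal length $l\asymp(\log T/T)^{1/3}$, and let $A(u)$ be the one containing $u$. Define
\[
\hat\Lambda_u(G)=\frac1{Tl}\sum_{t/T\in A(u)}\omega(X_{t,T})\,G(t/T,X_{t,T}).
\]
For a fixed bounded Lipschitz function $G$, we pass from $\hat\Lambda_u(G)$ to $\Lambda_u(G)$ in four steps.
\begin{enumerate}
\item Taking expectations costs $O_p(\sqrt{\log T/(Tl)})=O_p(l)$, uniformly in $u$, by Lemma~\ref{lem:conc}.
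\item Replacing $X_{t,T}$ by $X_t^*$ costs $C(Tw)^{-\rho}=Cw^2$. This follows from \eqref{tail}, since $\omega G$ is bounded and $C/w$-Lipschitz on $\R^d$.
\item Replacing $t/T$ by $u$, and the number of summands by $Tl$, costs $Cl$ by (A2).
\item Replacing $\omega$ by the indicator of $\cX$ costs $Cw^2$. To see this, replace one factor at a time and integrate over that coordinate first. The product $Gf$ is Lipschitz, and $\omega_0-1$ has zero integral over each of the two end intervals.
\end{enumerate}
Thus $\sup_u|\hat\Lambda_u(G)-\Lambda_u(G)|=O_p(l+w^2)$ for $G=1$ and $G=\bar m_j$.

Finally, substitute $\hat m(u,x^je_j)$ for $\bar m_j$ and $\hat\Lambda_u$ for $\Lambda_u$ in the formula for $m_j$. Since $|\hat\Lambda_u(G)|\le C\sup|G|$ for every bounded $G$, the uniform error is $O_p(h^2+l+w^2)$. As $\bar\delta_T\le w$, this is the asserted rate. \qed

\subsection*{Proof of Theorem \ref{th:sbf}}

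Start from the base design. If $1-\bar\delta_T<X_t^1\le1$, add $\bar\delta_Te_1$ with probability $1/2$, independently over $t$. Then $\E(T\Delta_t)^\rho\le1$. Given $X_{t,T}\in\cX$, the coordinates are independent and have densities between $1/2$ and $2$. All are uniform except the first, whose density is halved on $(1-\bar\delta_T,1]$ and renormalized.

Let $m(u,x)=m_1(x^1)$, where $m_1$ is smooth, odd about $1/2$, and equal to $1$ on $[3/4,\infty)$. Then \eqref{norm} holds with all other components equal to zero, and
\[
\E[m_1(X^1_{t,T})\mid X_{t,T}\in\cX]=-\bar\delta_T/(2-\bar\delta_T).
\]
As $m_1$ is constant near $0$ and $1$,
\begin{equation}\label{smooth}
\int_0^1m_1(v)K_h(v,y)\,dv=m_1(y)+O(h^2)\qquad\text{uniformly in }y\in[0,1].
\end{equation}

Put $\epsilon_T=h^2+\sqrt{\log T/(Th^2)}$. By Lemma~\ref{lem:conc} and the product form of the design, the $\hat p_j$ are bounded above and away from zero with probability tending to one, and
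\begin{equation}\label{prod}
\sup_{v,y}|\hat p_{jk}(v,y)/\hat p_j(v)-\hat p_k(y)|=o_p(1)\qquad\text{for }j\ne k.
\end{equation}
Define
\[
r_1=\hat m_1-m_1,\qquad r_j(v)=\hat m_j(v)-\int_0^1m_1(y)\frac{\hat p_{j1}(v,y)}{\hat p_j(v)}\,dy\quad(j\ge2).
\]
We claim that $\sup|r_j|=O_p(\epsilon_T)$ for all $j$. For $j\ge2$, \eqref{smooth} shows that $r_j$ is a kernel average of the errors plus $O(h^2)$, so Lemma~\ref{lem:conc} applies. For $j=1$, there is in addition the kernel average of $m_1(X_{t,T}^1)-m_1(v)$. It vanishes for $v\notin[1/8,7/8]$. For the other $v$, the kernel is symmetric and the design density is constant on its support. The numerator of the average then has mean $O(h^2)$, and Lemma~\ref{lem:conc} bounds its fluctuation. This proves the claim.

Let $g_j=\tilde m_j-m_j$ and $g_j^\circ=g_j-\int g_j\hat p_j$. These functions are bounded by \eqref{sbf}. The same equations give
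\[
g_j^\circ(v)=r_j(v)-\sum_{k\ne j}\int_0^1g_k^\circ(y)\Big\{\frac{\hat p_{jk}(v,y)}{\hat p_j(v)}-\hat p_k(y)\Big\}\,dy+\text{constant}.
\]
Since $\int g_j^\circ\hat p_j=0$, the supremum of $|g_j^\circ|$ is at most its oscillation. By \eqref{prod},
\[
\max_j\sup|g_j^\circ|\le2\max_j\sup|r_j|+o_p(1)\max_j\sup|g_j^\circ|,
\]
and hence $\sup|g_1^\circ|=O_p(\epsilon_T)$. It remains to identify the constant part of $g_1$. By \eqref{sbf} and \eqref{smooth},
\[
\int g_1\hat p_1=-\int m_1\hat p_1=-\sum_tw_tm_1(X_{t,T}^1)+O(h^2)=\frac{\bar\delta_T}{2-\bar\delta_T}+O_p\big((Th)^{-1/2}+h^2\big).
\]
This completes the proof. \qed

\end{document}
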